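# Infinitesimal Robustness for Diffusions Observed at Endogenous Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether an estimator for a diffusion can resist both outliers and observation times that react to the path. We study one scalar parameter, locally, for reversible diffusions with bounded eigenfunctions and a bounded heat kernel, such as the Jacobi diffusion. The observation times are unknown stopping times close to an independent benchmark. The benchmark steps are bounded away from zero and have an exponential tail whose rate $\kappa$ is not an eigenvalue. We prove that non-anticipation imposes exactly one moment condition for each eigenvalue below $\kappa$. The sensitivity of an influence function to timing is therefore its $L_1$-distance from finitely many eigenfunction martingales, and it is positive for every bounded influence function. Let $\lambda$ be the eigenvalue of the first eigenpair that moves with the parameter. For $\kappa>\lambda$, the least timing sensitivity under a large influence bound $b$ has order $b^{1-\kappa/\lambda}$, we derive variance-optimal influence functions, and a small fraction $\epsilon$ of outliers adds $\epsilon^{1-\lambda/\kappa}$ to the minimax rate. For $\kappa>2\lambda$ and no outliers, the eigenfunctions with eigenvalues below $\kappa/2$ attain the exact efficiency bound. For $\kappa<\lambda$, the parameter is not identified.

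**MSC:** 60G40, 60J60, 62F35, 62M05

**Keywords:** Diffusion processes, Eigenfunctions, Endogenous sampling, Influence function, Minimax estimation, Skorokhod embedding.

## 1 Introduction

This paper studies robust estimation for diffusions whose observation times depend on the path in an unknown way. Building on Künsch (1984), La Vecchia and Trojani (2010) obtain optimal robust estimators by clipping a martingale estimating function and restoring its conditional unbiasedness. They note that their conditional influence function extends to exogenous random time steps, and that their contamination model leaves out endogenous outliers. The two remarks are related. If bad records occur for reasons connected with the state, then even their perfect removal leaves a diffusion observed at endogenous times. We ask which conditionally unbiased estimating functions remain unbiased in this situation, and whether any of them is bounded.

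Earlier work on discretely sampled diffusions restricts the sampling mechanism. Aït-Sahalia and Mykland (2004) and Chorowski and Trabs (2015) take the steps to be independent of the path, and the latter obtain minimax rates that do not depend on the law of the steps. Duffie and Glynn (2004) allow a state-dependent arrival intensity, which is modeled along with the process. Londoño (2003) samples at specified exit times. Ma et al. (2024) treat unknown selection mechanisms together with contamination, but for independent data.

We leave the mechanism unspecified, except that it cannot look ahead and stays near an exogenous benchmark. By optional stopping, the eigenfunction martingales of Kessler and Sørensen (1999) remain unbiased whenever the steps have enough exponential moments. Our basic result is a converse: under the assumptions of Section 2.1, these finitely many identities are locally the *only* restrictions on the data. The general embedding theorem of Rost (1971) requires an inequality between two potentials at every point of space and time. We reduce it to finitely many linear equations.

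The converse gives an exact formula for the bias caused by endogenous timing. This bias affects maximum likelihood and every estimator with bounded influence. We determine the order of the trade-off between the two kinds of robustness and extend the optimality result of La Vecchia and Trojani to both. We then give matching local upper and lower bounds over all estimators.

Section 2 characterizes the attainable sampling laws and the timing sensitivity. Section 3 contains the optimality results. Section 4 applies them to the two models of La Vecchia and Trojani, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Infinitesimal Robustness under Endogenous Sampling

Consider a non-explosive strong Markov diffusion on an interval $\mathcal S$,

$$dX(t)=\alpha(X(t),\theta)\,dt+\sigma(X(t),\theta)\,dW(t),\qquad X(0)=x_0. \tag{2.1}$$

The parameter lies in $B=[\theta_0-\rho,\theta_0+\rho]$. The process is reversible with invariant law $\mu_\theta$ and has transition kernel $P_t^\theta$.

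A *sampling scheme* is a sequence of finite, possibly randomized stopping times $0=t_0<t_1<\dots$. We observe $\Delta_i=t_i-t_{i-1}$ and $X_i=X(t_i)$ for $i\le n$. In the exogenous benchmark the steps are i.i.d. with law $G$ and independent of the path. The observations then have transition kernel

$$R_\theta(x;dt,dy)=G(dt)\,P_t^\theta(x,dy).$$

### 2.1 Setting

A dot denotes a derivative in $\theta$, and an omitted $\theta$ means $\theta_0$. The letters $c,C$ denote positive constants that may change from line to line. We write $\bar G(t)=G((t,\infty))$, and $\|\cdot\|$ is the total variation distance.

**Assumption 1** *There is $t_*>0$ such that the following hold uniformly in $\theta\in B$.*

*(I.) The negative generator has eigenvalues $0=\lambda_0<\lambda_1(\theta)<\cdots$, with continuous eigenfunctions $\phi_0=1,\phi_1,\dots$ forming an orthonormal basis of $L_2(\mu_\theta)$. Each $\lambda_j$ and $\phi_j$ is $C^2$ in $\theta$, and $\phi_j,\dot\phi_j,\ddot\phi_j$ are bounded.*

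*(II.) $\sum_je^{-\lambda_jt_*}\|\phi_j\|_\infty^2\le C$. For $t\ge t_*$, the density $k_t(x,y)=\sum_je^{-\lambda_jt}\phi_j(x)\phi_j(y)$ of $P_t^\theta(x,\cdot)$ relative to $\mu_\theta$ is at least $c$.*

*(III.) For $t\ge t_*$, the Lebesgue density $p_t^\theta(x,y)$ is positive and $C^1$ in $\theta$. Moreover $|\partial_\theta\log p^\theta_t(x,y)|\le\Lambda(y)$, where $\int e^{a\Lambda}d\mu<\infty$ for some $a>0$.*

*(IV.) $G$ is carried by $[t_*,\infty)$, and $ce^{-\kappa t}\le\bar G(t)\le Ce^{-\kappa t}$ for some $\kappa>0$ that is not an eigenvalue at $\theta_0$.*

*(V.) There is $d\ge1$ such that, for $j<d$, neither $\lambda_j$ nor the span of $\phi_j$ depends on $\theta$. At $\theta_0$, either $\dot\lambda_d\neq0$ or $\dot\phi_d$ is not a multiple of $\phi_d$.*

The assumption is in force throughout, and Section 4 verifies it in examples. Put

$$\lambda=\lambda_d(\theta_0),\qquad J=\#\{j\ge1:\lambda_j<\kappa\},\qquad K=\#\{j\ge1:2\lambda_j<\kappa\}.$$

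We reduce $\rho$ when necessary. In particular, for some $\gamma>0$ and all $\theta\in B$, we have $\lambda_J\le\kappa-\gamma$, $\lambda_{J+1}\ge\kappa+\gamma$ and $2\lambda_K\le\kappa-\gamma$.

Let $\ell=\partial_\theta\log p_t^\theta|_{\theta_0}$ be the score. Set $m_0=1$ and, for $1\le j\le J$,

$$m_j(t,x,y;\theta)=e^{\lambda_j(\theta)t}\phi_j(y;\theta)-\phi_j(x;\theta),\qquad D_j(x)=\int\dot m_j\,dR(x). \tag{2.2}$$

The $m_j$ are the Kessler–Sørensen functions, in the normalization that makes them martingales in $t$. The symbol $E$ without a subscript, applied to a function of $(t,x,y)$, denotes integration against $\mu(dx)R(x;dt,dy)$.

### 2.2 Attainable Sampling Laws

**Definition 2** *A probability kernel $Q(x;dt,dy)$ is attainable at $\theta$ if, for the diffusion started at any $x$, there is a randomized stopping time $\zeta$, measurable in $x$, such that $(\zeta,X(\zeta))$ has law $Q(x)$.*

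Restarting the rule at each observation gives a scheme whose observations form a Markov chain with kernel $Q$.

**Proposition 3** *There is $\eta_0>0$ with the following property. Let $\theta\in B$, and let $Q(x;dt,dy)=G(dt)q_t(x,dy)$ be a probability kernel such that, for all $x$ and $t\ge t_*$,*

$$0\le q_t(x,\cdot)\le(1+\eta_0)P_t^\theta(x,\cdot),\qquad q_t(x,\mathcal S)\ge1-\eta_0 .$$

*Then $Q$ is attainable at $\theta$ if and only if*

$$\int m_j(t,x,y;\theta)\,Q(x;dt,dy)=0\qquad\text{for all }x\text{ and }j=1,\dots,J. \tag{2.3}$$

The reason is a comparison of two decay rates. Selective stopping distorts the paths that have not yet been stopped. The $j$-th component of the distortion decays like $e^{-\lambda_jt}$, while the mass of those paths decays like $e^{-\kappa t}$. Components with $\lambda_j<\kappa$ must cancel exactly, and the others can be absorbed.

### 2.3 Timing Sensitivity

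**Definition 4** *(I.) A conditional influence function is an integrable function $f(t,x,y)$ with $\int f\,dR(x)=0$ and $E[f\ell]=1$.*

*(II.) Let $\mathcal G$ be the set of functions $g$ with $|g|\le1$ such that $(1+\eta g)R$ is attainable at $\theta_0$ for all small $\eta>0$. The timing sensitivity of an integrable $f$ is $\Gamma(f)=\sup_{g\in\mathcal G}E[fg]$.*

Under $(1+\eta g)R$, the conditional mean of a conditional influence function $f$ is $\eta\int fg\,dR(x)$. So $\eta\Gamma(f)$ is the largest linearized bias caused by a relative perturbation of size $\eta$. Let $\mathcal W$ be the space of integrable functions of the form $\sum_{j=0}^Ja_j(x)m_j$.

**Proposition 5** *For every integrable $f$,*

$$\Gamma(f)=\min_{w\in\mathcal W}E|f-w|. \tag{2.4}$$

For each $x$, the right side is a least absolute deviations problem with $J+1$ coefficients.

**Corollary 6** *Let $f$ be a conditional influence function.*

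*(I.) $\Gamma(f)=0$ if and only if $f=\sum_{j=1}^Ja_j(x)m_j$. If such an $f$ has finite variance, then $a_j=0$ for $j>K$.*

*(II.) If $f$ is bounded, or is a multiple of the score, then $\Gamma(f)>0$.*

In particular, every Huberized estimating function has a first-order timing bias. This remains true when it is built from eigenfunctions that had no such bias before clipping.

## 3 Optimal Robust Estimators

### 3.1 Influence Functions with Two Bounded Sensitivities

We first quantify the conflict in Corollary 6.

**Proposition 7** *Let $\kappa>\lambda$. For all large $b$,*

$$c\,b^{1-\kappa/\lambda}\le\inf\{\Gamma(f):f\text{ a conditional influence function},\ |f|\le b\}\le C\,b^{1-\kappa/\lambda}.$$

We next minimize the variance subject to bounds on both sensitivities. Write $H_b(z)=\max(-b,\min(z,b))$, and let $\varrho_b$ be Huber's loss, so that $\varrho_b'=H_b$.

**Proposition 8** *Let $\kappa>\lambda$ and $b,s>0$. The criterion $E\varrho_b(\ell-\tau(x)-sg)$ has a minimizer $(\tau,g_*)$ over bounded functions $\tau$ and $g\in\mathcal G$. Put $\psi=H_b(\ell-\tau-sg_*)$.*

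*(I.) If $w\in\mathcal W$ attains the minimum in (2.4) for $\psi$, then*

$$\psi=H_b\big(\operatorname{median}\{\ell-\tau-s,\ w,\ \ell-\tau+s\}\big). \tag{3.1}$$

*(II.) $E[\psi\ell]>0$, and $f_*=\psi/E[\psi\ell]$ is a conditional influence function. It is the unique minimizer of $Ef^2$ among conditional influence functions with $|f|\le b/E[\psi\ell]$ and $\Gamma(f)\le\Gamma(f_*)$.*

The optimal function moves the centered score by at most $s$ toward an element of $\mathcal W$, and then clips it. Setting $s=0$ in (3.1) gives the clipped score of La Vecchia and Trojani (2010).

### 3.2 Minimax Rates over All Estimators

We now keep the amount of endogeneity fixed as $n$ grows. Let $Q_i$ be the conditional law of $(\Delta_i,X_i)$ given the earlier observations. Let $\mathcal U_\eta(\theta)$ consist of the schemes for which, under $\theta$, almost surely and for all $i$ and $t$,

$$Q_i(\Delta_i>t)\le2\bar G(t),\qquad\|Q_i-R_\theta(X_{i-1})\|\le\eta . \tag{3.2}$$

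These schemes need not be Markovian or stationary. In addition, up to $\epsilon n$ of the pairs $(\Delta_i,X_i)$ may be replaced by arbitrary points of $(0,\infty)\times\mathcal S$. The replacement rule may be randomized and may use the whole sample.

Let $\epsilon=\epsilon_n\to0$, and define

$$T=\frac1\kappa\log\frac1{\epsilon+1/n},\qquad V(\theta)=\int e^{2\lambda_d(\theta)(t\wedge T)}G(dt),\qquad r_n(\theta)=\sqrt{\frac{V(\theta)}n}+e^{(\lambda_d(\theta)-\kappa)T}.$$

Integration by parts gives

$$r_n(\theta_0)\asymp\epsilon^{1-\lambda/\kappa}+\begin{cases}n^{-1/2},&\kappa>2\lambda,\\ (\log n/n)^{1/2},&\kappa=2\lambda,\\ n^{-(1-\lambda/\kappa)},&\lambda<\kappa<2\lambda.\end{cases} \tag{3.3}$$

For $N\le J$, write $m=(m_1,\dots,m_N)'$ and $D=(D_1,\dots,D_N)'$. Given a bounded vector function $A$, let $\hat\theta$ minimize over $B$ the absolute value of

$$\Psi_n(\theta)=\frac1n\sum_{i=1}^nA(X_{i-1})'\,m(\Delta_i,X_{i-1},X_i;\theta)\,\mathbf 1\{\Delta_i\le T\}. \tag{3.4}$$

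This estimator is robustified by dropping the longest steps. It needs no location correction.

**Proposition 9** *(I.) Let $\kappa<\lambda$ and $\eta>0$. For every $\theta_1$ close enough to $\theta_0$, there are schemes in $\mathcal U_\eta(\theta_0)$ and $\mathcal U_\eta(\theta_1)$ under which the whole sequence of observations has the same law.*

*(II.) Let $\kappa>\lambda$, $N=d$ and $A=D$. If $\rho$ and $\eta$ are small enough, then for every $M\ge1$,*

$$\limsup_{n\to\infty}\ \sup\ \Pr\big(|\hat\theta-\theta|>Mr_n(\theta)\big)\le C/M^2 .$$

*The supremum is over $\theta\in B$, schemes in $\mathcal U_\eta(\theta)$ and replacement rules.*

*(III.) Let $\kappa>\lambda$ and $\eta>0$. There is $c>0$ such that, for large $n$, every estimator $\tilde\theta$ satisfies $\sup\Pr(|\tilde\theta-\theta|\ge c\,r_n(\theta))\ge1/4$, with the same supremum.*

For small fixed $\eta$, endogeneity alone therefore leaves no asymptotic bias when $\kappa>\lambda$. But no estimator keeps a worst-case error that is linear in $\epsilon$.

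The exponents in (3.3) are those for the mean of a variable with tail index $\kappa/\lambda$, here $e^{\lambda\Delta_i}$. Truncation is the standard device in that problem; see Bubeck et al. (2013). Proposition 3 shows that the heavy tail cannot be avoided.

### 3.3 The Efficiency Bound

Let $\kappa>2\lambda$ and $N=K$, and define

$$\Sigma(x)=\int mm'\,dR(x),\qquad I_K=\int D'\Sigma^{-1}D\,d\mu>0.$$

For data without outliers, put

$$\mathcal R_n(\eta,M)=\inf_{\tilde\theta}\ \sup_{|\theta-\theta_0|\le\eta}\ \sup_{\mathcal U_\eta(\theta)}E_\theta\min\{M,n(\tilde\theta-\theta)^2\}.$$

**Proposition 10** *If $\kappa>2\lambda$, then*

$$\lim_{\eta\downarrow0}\lim_{M\uparrow\infty}\liminf_{n\to\infty}\mathcal R_n(\eta,M)=\lim_{\eta\downarrow0}\lim_{M\uparrow\infty}\limsup_{n\to\infty}\mathcal R_n(\eta,M)=1/I_K .$$

*For small $\rho$, the estimator (3.4) with $N=K$, $A=\Sigma^{-1}D$ and $\epsilon=0$ attains this value.*

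The quantity $I_K$ has the form of the bound of Chamberlain (1987) for $K$ conditional moments. Under exogenous sampling, a finite set of eigenfunctions is usually an approximation to the likelihood. Here it is exactly efficient, and the tail of the steps determines how many to use.

## 4 Applications

### 4.1 Jacobi and Trigonometric Diffusions

After rescaling, the target zone model of La Vecchia and Trojani (2010) is

$$dX=-\beta X\,dt+\sigma\sqrt{1-X^2}\,dW,\qquad\lambda_j=j\beta+\sigma^2j(j-1)/2. \tag{4.1}$$

Their trigonometric diffusion $dZ=-\theta\tan Z\,dt+dW$ becomes (4.1) under $X=\sin Z$, with $\beta=\theta+1/2$ and $\sigma=1$.

**Proposition 11** *Let $\beta>\sigma^2$, and let $G$ satisfy Assumption 1(IV.). If the parameter is $\beta$, then Assumption 1 holds with $d=1$ and $\lambda=\beta$. If the parameter is $\sigma$, it holds with $d=2$ and $\lambda=2\beta+\sigma^2$.*

So, for small perturbations of the benchmark, estimating the volatility consistently requires more than twice the tail rate needed for the mean reversion.

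### 4.2 Discarded Observations

Suppose the process is recorded every $\Delta$ units of time and some records are discarded. In the benchmark, each record is lost independently with probability $\pi$. Then $G$ is geometric and $\kappa=\Delta^{-1}\log(1/\pi)$. In the neighborhood, a loss may depend on the current value and on the entire past.

Apart from the excluded values of $\kappa$, Proposition 9 gives two thresholds. Local consistency is possible exactly when $\pi<e^{-\lambda\Delta}$. Without further outliers, the rate $n^{-1/2}$ is possible exactly when $\pi<e^{-2\lambda\Delta}$. For $\beta$ in (4.1), these thresholds are the lag-one autocorrelation and its square.

The simulation of La Vecchia and Trojani uses the trigonometric model with $\theta=2$ and $\Delta=0.2$. The two thresholds are then $0.607$ and $0.368$. If records are discarded at their outlier frequency $0.005$, then $\kappa\approx26.5$. The first eigenvalues are $2.5,\,6,\,10.5,\,16,\,22.5,\,30$. Hence five eigenfunction martingales are valid, and the first three are efficient. A further fraction $\epsilon$ of undetected outliers costs about $\epsilon^{0.906}$.

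## 5 Conclusions

Under Assumption 1, a diffusion observed at mildly endogenous times is locally a model with finitely many conditional moment restrictions. Their number is set by the spectrum and the tail of the steps. Their unboundedness makes robustness to outliers and robustness to timing conflict, at the rates given in Propositions 7 and 9.

Our results are local and concern a scalar parameter. They do not cover unbounded eigenfunctions, as in the Ornstein–Uhlenbeck process, or the case where $\kappa$ is an eigenvalue. Proposition 8 is a statement about influence functions at $\theta_0$, and we have not developed the asymptotic theory of the associated M-estimators.

## APPENDIX A: Proofs

### Appendix A.1. Preliminaries

Summing over unit intervals and using (IV.) gives

$$\int_{(t,\infty)}e^{vu}G(du)\le Ce^{(v-\kappa)t}\quad(0\le v\le\kappa-\gamma/4),\qquad\int_{(0,t]}e^{(\kappa+\gamma)u}G(du)\le Ce^{\gamma t}. \tag{A.1}$$

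Also, $\int e^{vt}dG=\infty$ for $v\ge\kappa$. By (II.), $c\mu_\theta\le P_t^\theta(x,\cdot)\le C\mu_\theta$ for $t\ge t_*$. By (III.), $p_t^\theta\ge p_te^{-|\theta-\theta_0|\Lambda}$, so

$$\|P_t^\theta(x,\cdot)-P_t(x,\cdot)\|\le C|\theta-\theta_0|. \tag{A.2}$$

*Optional stopping.* The process $e^{\lambda_jt}\phi_j(X(t))$ is a martingale. Up to a stopping time $\zeta$ it is bounded by $Ce^{\lambda_j\zeta}$. Hence, for $1\le j\le J$, $m_j$ has conditional mean zero under any scheme whose steps have tails at most $C\bar G$.

*The functions $D_j$.* Differentiating $\int m_j(\theta)\,dP_t^\theta=0$, which (III.) permits, gives

$$\int m_j\ell\,dR(x)=-D_j(x). \tag{A.3}$$

We also have $\int\ell\,dP_t=0$. The coefficient of $D_j$ on $\phi_j$ is $\dot\lambda_j\int t\,dG$. Its coefficient on $\phi_i$, $i\ne j$, is

$$\Big(\int e^{(\lambda_j-\lambda_i)t}dG-1\Big)\int\dot\phi_j\phi_i\,d\mu,$$

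and the first factor is nonzero. Thus (V.) gives $D_j=0$ for $j<d$, and $\int D_d^2\,d\mu>0$ when $d\le J$.

*Dual functions.* Let $\bar q_t(x,\cdot)\le(1+\eta_1)P_t^\theta(x,\cdot)$ be probability measures. The vector $\phi=(\phi_1,\dots,\phi_J)'$ is bounded, and its covariance under $P_t^\theta\ge c\mu_\theta$ is at least $cI$. For small $\eta_1$, its covariance $\Omega$ under $\bar q_t$ is therefore at least $cI/2$. The same bound under $P_t$ shows that $cI\le\Sigma\le CI$ in Section 3.3.

The components of $\chi=\Omega^{-1}(\phi-\int\phi\,d\bar q_t)$ satisfy

$$|\chi_j|\le C,\qquad\int\chi_j\,d\bar q_t=0,\qquad\int\chi_j\phi_i\,d\bar q_t=\delta_{ij}. \tag{A.4}$$

For a bounded weight $\omega(t)\ge0$, put $W_j(\omega)=\int\omega e^{\lambda_jt}dG$. Then

$$\iint m_i\,\frac{\omega\chi_j}{W_j(\omega)}\,d\bar q_t\,dG=\delta_{ij}\qquad(0\le i\le J,\ 1\le j\le J). \tag{A.5}$$

*Corrections.* Define the residuals $e_j(x)=\iint m_j\,d\bar q_t\,dG$. They satisfy $|e_j|\le C\sup_t\|\bar q_t-P_t^\theta\|$. To *correct a set of indices with weight $\omega$* means to replace $\bar q$ by

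$$q=\Big(1-\sum_je_j\,\omega\chi_j/W_j(\omega)\Big)\bar q,$$

where the sum runs over that set. By (A.4) and (A.5), each $q_t$ has mass one, the selected residuals vanish, and the others are unchanged.

Finally, let $\eta\le\eta_0$. If the $q_t\le(1+\eta)P_t^\theta$ are probability measures with zero residuals, then Proposition 3 yields a scheme in $\mathcal U_\eta(\theta)$.

### Appendix A.2. Proof of Proposition 3

Necessity follows from optional stopping. For sufficiency, fix $x$ and $\theta$, and write $P_t$ for $P_t^\theta(x,\cdot)$ when it is used as a measure. Put $\nu_u=P_u-q_u$. Then $\nu_u\ge-\eta_0P_u$ and $|\nu_u|(\mathcal S)\le3\eta_0$. Define

$$N_t^-=P_t-\int_{(0,t)}q_uP_{t-u}\,G(du),$$

$$N_t=N_t^--G(\{t\})q_t=\bar G(t)P_t+\int_{(0,t]}\nu_uP_{t-u}\,G(du).$$

*Step 1: $N_t\ge\frac12\bar G(t)P_t$ if $\eta_0$ is small.* This is trivial for $t<t_*$. Otherwise put $t'=t-t_*$. The part of the last integral over $(t',t]$ is at least $-\eta_0\bar G(t')P_t\ge-C\eta_0\bar G(t)P_t$.

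The part over $(0,t']$ has $\mu_\theta$-density

$$\sum_{j\ge0}\phi_j(y)\,e^{-\lambda_jt_*}\,b_j,\qquad b_j=e^{-\lambda_jt'}\int_{(0,t']}e^{\lambda_ju}\nu_u(\phi_j)\,G(du).$$

For $j\le J$, the integral defining $b_j$ vanishes when extended to $(0,\infty)$. This is (2.3) for $j\ge1$, and the condition of total mass one for $j=0$. We may therefore replace it by minus the integral over $(t',\infty)$. The first bound in (A.1) then gives

$$|b_j|\le C\eta_0\|\phi_j\|_\infty e^{-\kappa t'}.$$

For $j>J$ we have $e^{-\lambda_j(t'-u)}\le e^{-(\kappa+\gamma)(t'-u)}$, and the second bound in (A.1) gives the same estimate. By (II.), the density is at most $C\eta_0\bar G(t)$ in absolute value. Since $\mu_\theta\le CP_t$, the claim follows.

*Step 2: the stopping time.* By Step 1, $h_t=dq_t/dN_t^-$ has a jointly measurable version with $0\le h_t\le4/\bar G(t)$ and $h_tG(\{t\})\le1$. Let $Z$ solve

$$Z_t=1-\int_{(0,t]}Z_{u-}h_u(X(u))\,G(du).$$

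It is adapted, nonincreasing and nonnegative. Put $\zeta=\inf\{t:Z_t\le\xi\}$, with $\xi$ independent and uniform on $(0,1)$.

On $\{\zeta<\infty\}$, the law of $(\zeta,X(\zeta))$ is $G(dt)h_t(y)\tilde N_t(dy)$, where $\tilde N_t(\cdot)=E_\theta[Z_{t-};X(t)\in\cdot\,]$. The Markov property gives

$$\tilde N_t=P_t-\int_{(0,t)}(h_u\tilde N_u)P_{t-u}\,G(du).$$

The measures $N_t^-$ solve the same equation. On a bounded time interval, $k$ iterations bound the difference of the two solutions by $2C^k/k!$. Hence $\tilde N_t=N_t^-$, and the law in question is $G(dt)q_t(dy)$. It has mass one, so $\zeta$ is finite. $\square$

### Appendix A.3. Proofs of Proposition 5 and Corollary 6

By Proposition 3, $\mathcal G$ consists of the functions $|g|\le1$ with $\int gm_j\,dR(x)=0$ for all $x$ and $0\le j\le J$. Up to null sets, this is the unit ball of the annihilator of $\mathcal W\subset L_1$. The Hahn–Banach theorem gives $\Gamma(f)=\inf_{\mathcal W}E|f-w|$.

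For each $x$, the $m_j$ are linearly independent by (A.5). The finite-dimensional problem at $x$ is thus continuous and coercive, and it has a minimizer measurable in $x$. The resulting $w$ satisfies $E|w|\le2E|f|$. This proves (2.4).

If $\Gamma(f)=0$, then $f=\sum_{j=0}^Ja_jm_j$, and conditional unbiasedness gives $a_0=0$. The converse is immediate. With $\bar q=P$ in (A.4),

$$\int f\chi_j\,dP_t=a_j(x)e^{\lambda_jt}\qquad\text{for $G$-almost every }t.$$

If $Ef^2<\infty$, then $a_j^2\int e^{2\lambda_jt}dG<\infty$ almost everywhere, so $a_j=0$ for $j>K$. If $f$ is bounded or a multiple of $\ell$, the left side is bounded in $t$. Since $G$ has unbounded support, every $a_j$ vanishes. This contradicts $E[f\ell]=1$. $\square$

### Appendix A.4. Proof of Proposition 7

*Upper bound.* Take $\psi=-D_d(x)m_d\mathbf 1\{t\le L\}$. It is conditionally unbiased and $|\psi|\le Ce^{\lambda L}$. By (A.3), $E[\psi\ell]\to\int D_d^2\,d\mu>0$ as $L\to\infty$. By (2.4) and (A.1), $\Gamma(\psi)\le Ce^{(\lambda-\kappa)L}$. Normalize $\psi$, and choose $e^{\lambda L}$ to be a small multiple of $b$.

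*Lower bound.* Let $L$ be large and $M=e^{(\kappa-\lambda)L}$. Let $\ell_M$ be $\ell\mathbf 1\{|\ell|\le M\}$ minus its $P_t$-mean. By (III.), $\int|\ell-\ell_M|\,dP_t\le Ce^{-aM/2}$. The functions $e_j=\int m_j\ell_M\,dR$ are therefore bounded, and they are $O(e^{-aM/2})$ for $j<d$.

With $\omega=\mathbf 1\{t>L\}$ and $\bar q=P$, put

$$z=\ell_M-\sum_{1\le j<d}\frac{e_j\chi_j}{W_j(1)}-\sum_{j=d}^J\frac{e_j\,\omega\chi_j}{W_j(\omega)}.$$

By (A.5), $z$ annihilates $\mathcal W$. For $j\ge d$ we have $W_j(\omega)\ge e^{\lambda L}\bar G(L)$. Hence $|z|\le CM$ and $E|\ell-z|\le Ce^{-\lambda L}$. Any conditional influence function with $|f|\le b$ thus satisfies

$$1=E[fz]+E[f(\ell-z)]\le CM\,\Gamma(f)+Cbe^{-\lambda L}.$$

Choosing $e^{\lambda L}=2Cb$ gives the result. $\square$

### Appendix A.5. Proof of Proposition 8

For fixed $g$ and $x$, any minimizing $\tau(x)$ satisfies $|\tau(x)|\le b+s+2\int|\ell|\,dR(x)\le C$. We may therefore minimize over a closed, bounded, convex subset of $L_2\times L_2$. The criterion is convex and continuous, so a minimizer exists. Its first-order conditions are

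$$\int\psi\,dR(x)=0,\qquad E[\psi g_*]=\Gamma(\psi).$$

(I.) We have $E|\psi-w|=\Gamma(\psi)=E[(\psi-w)g_*]$. Hence $g_*=\operatorname{sign}(\psi-w)$ wherever $\psi\ne w$. Together with $\psi=H_b(\ell-\tau-sg_*)$, this says that $\psi$ minimizes

$$v\mapsto\tfrac12(v-\ell+\tau)^2+s|v-w|$$

over $[-b,b]$. The unconstrained minimizer is the median in (3.1), which proves the formula.

(II.) We have $E[\psi\ell]=E[\psi(\ell-\tau-sg_*)]+s\Gamma(\psi)\ge E\psi^2$. If $\psi=0$, then $\ell=\tau+sg_*$, and (A.3) gives $D_d=0$, which is false. So $E[\psi\ell]>0$.

Let $f$ be a competitor and put $\tilde\psi=fE[\psi\ell]$. Since $|\tilde\psi|\le b$ and $H_b$ is the projection onto $[-b,b]$,

$$E[(\tilde\psi-\psi)\psi]\ge E[(\tilde\psi-\psi)(\ell-\tau-sg_*)]=s\big(\Gamma(\psi)-E[\tilde\psi g_*]\big)\ge0.$$

Therefore $E\tilde\psi^2\ge E\psi^2+E(\tilde\psi-\psi)^2$. $\square$

### Appendix A.6. Proof of Proposition 9

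In this proof $\Psi_n$ is computed from the clean data, and $\tilde\Psi_n$ from the data with replacements.

**The slope.** Put $H=\int A'D\,d\mu$. Let the true $\theta$ be within $\rho'\le\rho$ of $\theta_0$, and let the scheme belong to $\mathcal U_\eta(\theta)$. We claim that, with probability tending to one uniformly,

$$\sup_{|\theta'-\theta_0|\le\rho'}|\dot\Psi_n(\theta')-H|\le C(\eta+\rho')^c. \tag{A.6}$$

On $B$, the functions $\dot m$ and $\ddot m$ are bounded by $Ce^{(\kappa-\gamma/2)t}$. By (3.2), this envelope has a bounded conditional moment of some order above one. The weak law for martingale differences therefore applies uniformly.

It follows that, with probability tending to one, replacing $\theta'$ by $\theta_0$ costs $O(\rho')$. Moreover, $\dot\Psi_n(\theta_0)$ differs by $o_P(1)$ from the average of the conditional means of its terms. By (A.2), $\|Q_i-R(X_{i-1})\|\le\eta+C\rho'$. By Hölder's inequality, those conditional means equal $A'D(X_{i-1})+O((\eta+\rho')^c)+o(1)$.

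It remains to average the bounded function $F=A'D$. The kernel $\Pi=\int P_t\,G(dt)$ dominates $c\mu$. Hence $F-H=u-\Pi u$ for a bounded function $u$, and

$$\sum_{i=1}^n\big(F(X_{i-1})-H\big)=\sum_{i=1}^n\big(u(X_i)-\Pi u(X_{i-1})\big)+O(1). \tag{A.7}$$

The terms on the right are bounded and have conditional means $O(\eta+\rho')$. This proves (A.6).

**(II.)** Here $A'm=D_dm_d$ and $H>0$. Choose $\rho$ and $\eta$ so small that (A.6) gives $\dot\Psi_n\ge H/2$ on $B$.

At the true $\theta$, optional stopping and (3.2) show that each term of (3.4) has conditional mean $O(e^{(\lambda_d(\theta)-\kappa)T})$. Its conditional second moment is at most $CV(\theta)$. Thus $E_\theta\Psi_n(\theta)^2\le Cr_n(\theta)^2$.

Replacements affect at most $2\epsilon n$ terms. Since $\epsilon\le e^{-\kappa T}$, for every $\theta'\in B$ we have

$$|\tilde\Psi_n(\theta')-\Psi_n(\theta')|\le Ce^{(\lambda_d(\theta')-\kappa)T}.$$

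Let $M'\ge1$. On the event that $|\Psi_n(\theta)|\le M'r_n(\theta)$ and the slope bound holds, the inequality $|\tilde\Psi_n(\hat\theta)|\le|\tilde\Psi_n(\theta)|$ yields

$$|\hat\theta-\theta|\le CM'r_n(\theta)+Ce^{(\lambda_d(\hat\theta)-\kappa)T}.$$

Because $V(\theta)\le Ce^{\lambda_d(\theta)T}$ and $1/n\le e^{-\kappa T}$, we have $r_n\le Ce^{-\gamma T/2}$. So the right side is at most $1/T$ for large $n$. Then $e^{\lambda_d(\hat\theta)T}\le Ce^{\lambda_d(\theta)T}$, and hence $|\hat\theta-\theta|\le CM'r_n(\theta)$. Chebyshev's inequality completes the proof.

**(I.)** Put $\delta=|\theta_1-\theta_0|$. Normalize $P_t^{\theta_0}\wedge P_t^{\theta_1}$ to have mass one. By (A.2), the result is at most $(1+C\delta)P_t^{\theta_a}$ for $a=0,1$.

Correct the indices $1\le j\le\min(J,d-1)$ at $\theta_0$ with weight one, and call the resulting kernel $\bar q$. The residuals were $O(\delta)$, so still $\bar q_t\le(1+C\delta)P_t^{\theta_a}$. By (V.), the corrected identities hold at both parameters.

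If $\kappa<\lambda$, then $J\le d-1$, and no identity remains. For small $\delta$, the kernel $G\bar q$ is attainable at both parameters.

**(III.)** Start from the same $\bar q$. For each $a\in\{0,1\}$, correct the indices $d,\dots,J$ at $\theta_a$ with a weight $\omega$, and call the result $q^a$. The residuals are $O(\delta)$.

We make two choices of $(\delta,\omega)$, with a small constant $c_1$. Both satisfy $\delta T\to0$. Hence $e^{\lambda_d(\theta_1)t}\asymp e^{\lambda t}$ for $t\le T$, and $r_n(\theta_1)\asymp r_n(\theta_0)$. Each choice will give two laws for the data within total variation distance $1/2$. Any estimator then errs by at least $\delta/2$ with probability at least $1/4$ under one of them.

*First choice.* Write $V=V(\theta_0)$, and take $\delta=c_1\sqrt{V/n}$ and $\omega=e^{\lambda(t\wedge T-T)}$. Then $W_j(\omega)\ge ce^{-\lambda T}V$ for $j\ge d$. Since $V\ge e^{2\lambda T}\bar G(T)$, the relative size of the correction is at most

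$$C\delta e^{\lambda T}/V\le Cc_1\big(n\bar G(T)\big)^{-1/2}\le Cc_1 .$$

For small $c_1$, the kernel $q^a$ therefore gives a scheme in $\mathcal U_\eta(\theta_a)$. The $\chi^2$-divergence between the two transition kernels is at most

$$C(\delta e^{\lambda T}/V)^2\int\omega^2dG=C\delta^2/V=Cc_1^2/n .$$

The chain rule for relative entropy and Pinsker's inequality bound the distance between the sample laws by $Cc_1\le1/2$.

*Second choice.* Take $\delta=c_1e^{(\lambda-\kappa)T}$ and $\omega=\mathbf 1\{t>T\}$. Then $W_j(\omega)\ge ce^{(\lambda-\kappa)T}$, so $q^a=(1+O(c_1)\omega)\bar q$. Again both schemes are admissible for small $c_1$.

Couple the two chains with the same steps $\Delta_i$ and with a maximal coupling of the new states. If the current states agree, the next ones differ with probability at most $Cc_1\bar G(T)$. If they differ, the next ones agree with probability at least $c$. The latter holds because each $q_t^a(x,\cdot)$ is within $O(c_1)+o(1)$ of $P_t(x,\cdot)\ge c\mu$.

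The expected number of disagreements is thus at most $Cc_1(\epsilon n+1)$. By Markov's inequality, the number exceeds $\epsilon n$ with probability at most

$$Cc_1\frac{\epsilon n+1}{\lfloor\epsilon n\rfloor+1}\le2Cc_1\le1/2.$$

Under $\theta_1$, let the replacement rule draw the other chain from its conditional law, and substitute it whenever at most $\epsilon n$ changes are needed. The resulting law is within $1/2$ of the clean law under $\theta_0$.

The larger of the two values of $\delta$ has order $r_n(\theta_0)$. $\square$

### Appendix A.7. Proof of Proposition 10

*Upper bound.* For $A=\Sigma^{-1}D$ we have $H=I_K$ and $A'\Sigma A=A'D$. At the true $\theta$, the conditional means of the terms in (3.4) are $O(n^{\lambda_K(\theta)/\kappa-1})=o(n^{-1/2})$.

Since $2\lambda_K\le\kappa-\gamma$, the squared terms have bounded conditional moments of some order above one. As in the proof of (A.6), their conditional means are $A'D(X_{i-1})+O(\eta^c)+o(1)$. Taking expectations in (A.7), we get

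$$nE_\theta\Psi_n(\theta)^2\le I_K+C\eta^c+o(1).$$

Let $\eta<\rho/2$. By (A.6) with $\rho'=\rho$, with probability tending to one $\Psi_n$ has slope at least $H/2$ on $B$, and $\hat\theta$ is its root and lies within $2\eta$ of $\theta_0$. Applying (A.6) with $\rho'=2\eta$ then gives

$$|\hat\theta-\theta|\le|\Psi_n(\theta)|/(I_K-C\eta^c).$$

The limiting truncated risk is at most $(I_K+C\eta^c)/(I_K-C\eta^c)^2$, which tends to $1/I_K$.

*Lower bound, Step 1: a bounded score.* Put $\ell_*=-D'\Sigma^{-1}m$. Then $E\ell_*^2=I_K$, and $\int m_j\ell_*\,dR=-D_j$ for $j\le K$. For large $L$ and $L'$, define

$$e_j=-D_j-\int m_j\ell_*\mathbf 1\{t\le L\}\,dR,\qquad\omega_j=e^{\lambda_jt}\mathbf 1\{t\le L'\},$$

$$z=\ell_*\mathbf 1\{t\le L\}+\sum_{j=1}^J\frac{e_j\,\omega_j\chi_j}{W_j(\omega_j)},$$

with $\bar q=P$. The function $z$ is bounded and has $P_t$-mean zero. By (A.5), $\int m_jz\,dR=-D_j$ for all $1\le j\le J$.

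The $j$-th term of the sum has squared $L_2$-norm at most

$$C\|e_j\|_\infty^2\Big/\int_{(0,L']}e^{2\lambda_jt}dG .$$

For $j\le K$, the numerator tends to zero as $L\to\infty$. For $j>K$, the denominator diverges as $L'\to\infty$. Hence $Ez^2$ can be made arbitrarily close to $I_K$.

*Step 2: an attainable submodel.* Fix such a $z$ and $\eta'<\min(\eta,\eta_0,\eta_1)$. For $\theta=\theta_0+\delta$, put $q_t^\sharp=(1+\delta z)P_t$. Let $\bar q_t$ be $q_t^\sharp\wedge(1+\eta'/2)P_t^\theta$, normalized to have mass one.

For small $\delta$, mass is removed only where $|\delta|\Lambda\ge c$. By (III.), $\|\bar q_t-q_t^\sharp\|=O(|\delta|^3)$ uniformly. The residuals of $\bar q$ at $\theta$ are therefore

$$\int m_j(\theta)(1+\delta z)\,dR+O(|\delta|^3)=\delta D_j-\delta D_j+O(\delta^2)=O(\delta^2).$$

Correct all indices with weight one. We obtain $q=(1+O(\delta^2))\bar q\le(1+\eta')P^\theta$, and hence a scheme in $\mathcal U_\eta(\theta)$. For $\delta=h/\sqrt n$, its sample law is within $O(n|\delta|^3+\sqrt n\,\delta^2)=o(1)$ of that of the chain with kernel $(1+\delta z)R$.

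*Step 3.* The latter chain has log-likelihood ratio $\sum_i\log(1+hz_i/\sqrt n)$ against the benchmark, where $z_i=z(\Delta_i,X_{i-1},X_i)$. The $z_i$ are bounded martingale differences of a uniformly ergodic chain. The family is thus locally asymptotically normal with information $Ez^2$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the limiting maximal risk over finite sets of $h$ from below by the risk of a normal variable with the inverse information as variance. Therefore

$$\liminf_n\mathcal R_n(\eta,M)\ge E\min\{M,\xi^2\},\qquad\xi\sim N(0,1/Ez^2).$$

Let $M\to\infty$ and $Ez^2\to I_K$. $\square$

### Appendix A.8. Proof of Proposition 11

Put $\nu=\beta/\sigma^2-1/2>1/2$. The invariant density is proportional to $(1-y^2)^{\nu-1/2}$. The eigenfunctions are the Gegenbauer polynomials $C_j^\nu$, whose squared norms in $L_2(\mu_\theta)$ are $\nu(2\nu)_j/((\nu+j)j!)$.

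Apply Cauchy's estimate on $|z|=1/2$ to

$$(1-2yz+z^2)^{-\nu}=\sum_jC_j^\nu(y)z^j$$

and to its first two derivatives in $\nu$. After normalization, this bounds $\phi_j,\dot\phi_j,\ddot\phi_j$ by $C3^j$ on $[-1,1]\times B$. Since $\lambda_j\asymp j^2$, we obtain (I.) and the summability in (II.). It also follows that $k_t$ is jointly continuous up to the boundary, and that $\dot k_t$ is bounded for $t\ge t_*$.

The transition density of a regular diffusion is positive in the interior (Itô and McKean, 1965, Section 4.11). By continuity, $k_t(\pm1,\cdot)$ are probability densities and the identity

$$k_{3t}(x,y)=\iint k_t(x,u)\,k_t(u,v)\,k_t(v,y)\,\mu_\theta(du)\,\mu_\theta(dv)$$

holds on the closed square. So $k_{3t}>0$ there. Compactness gives $k_{t_*}\ge c$, and the semigroup property extends this to all $t\ge t_*$.

Consequently (III.) holds with $\Lambda(y)=C(1-\log(1-y^2))$, which has an exponential moment.

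Finally, if the parameter is $\beta$, then $\dot\lambda_1=1$. If it is $\sigma$, then $\lambda_1=\beta$ and the span of $\phi_1(y)\propto y$ are fixed, while $\dot\lambda_2=2\sigma\neq0$. This gives (V.). $\square$
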